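# Escaping Dilution in Egalitarian and Just Currency Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a single currency, egalitarian minting dilutes every inherited fortune. We ask whether it still does so in the currency networks of Shahaf, Shapiro and Talmon, where agents mint the most valued coin, if one agent exchanges currencies strategically. We consider $n$ agents who all belong to $k$ currency communities: one speculator, and a public of identical agents with smooth, strictly convex preferences. For every such preference we determine, in the limit $n\to\infty$, how large a share of the network's value the speculator can keep forever. With at most three currencies this share is zero. With $k\ge4$ currencies its supremum over preferences is an explicit algebraic number, equal to $(7-\sqrt{17})/4\approx72\%$ for $k=4$. For suitable polynomial utilities, any smaller share can be acquired from an equal start, by competitive trades, in a history that satisfies distributive justice exactly. If the public has two different preferences, then two currencies can already support a permanent fortune.

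## 1 Introduction

Printing money is a tax on those who hold it. If the new coins are handed out equally, the tax wears down old fortunes and leaves equal shares in their place.

Shahaf, Shapiro and Talmon [1] build a digital currency on this principle and extend it to *currency networks*. There, an agent may belong to several communities, but mints only one coin per time step. Exchange rates come from the agents' preferences, and *myopic* agents mint the most valued coin available to them. For two sufficiently overlapping communities with fixed preferences, efficient trade and convergent marginal rates of substitution, they prove that exchange rates tend to 1:1 and that distributive justice holds in the limit.

A network, however, offers wealth a place to hide, since a fortune is diluted only when the currency in which it is kept is minted. This raises our question: *can an agent keep its wealth, forever, in the currencies that are not being minted?*

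There is a good reason to expect that it cannot. Hoarding a currency makes it scarce and therefore valuable, and the valuable coin is the one that myopic agents mint. Dilution thus seems to follow the hoarder around.

We test this defence in the case most favourable to [1], in which everyone belongs to all $k$ communities. One agent, the *speculator*, trades strategically. It has no sybils, sells no goods, obeys the minting rule, and makes only trades that the others accept. The others form a *public* of identical agents with fixed, smooth, strictly convex preferences. Our results in this setting are as follows.

- **A criterion.** As the population grows, the share that the speculator can keep tends to the value of a static problem about $k$ portfolios on one indifference surface (Theorem 1).
- **At most three currencies.** For every fixed preference, the speculator's long-run share tends to zero as the population grows, whatever it inherits and however it trades (Theorem 2).
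- **Four or more currencies.** The supremum of the sustainable share over all preferences, again for large populations, is exactly
$$\theta_k=\frac{3k-5-\sqrt{k^2+2k-7}}{2(k-2)}$$
(Theorem 2). Thus $\theta_4\approx0.719$, $\theta_5\approx0.785$, and $\theta_k\to1$.
- **Plutocracy from an equal start.** For $k\ge4$ and suitable preferences, any share below $\theta_k$ can be acquired with one competitive trade per step, in a population of any size (Theorem 3). The resulting history is just, in the sense of [1], at every step.

These results do not contradict [1]. Their theorem assumes that every agent has fixed preferences, and their notion of justice sets the proceeds of voluntary trade aside. Our results show how much those proceeds can amount to when nothing but currency is traded.

### 1.1 Organization

Section 2 presents the model and Section 3 proves the criterion. Section 4 finds the threshold and the constant $\theta_k$, and Section 5 treats competitive trade. Section 6 considers a public whose members have different preferences.

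### 1.2 Related Work

The model of minting, exchange rates, equity and justice is that of [1]. Zhang, Basescu and Ford [2] bound inequality within a single basic-income currency. They remark that other currencies may then become more attractive as investments, but leave this to future work. In our setting every available currency is subject to the same egalitarian regime. We know of no earlier analysis of strategic currency trading under joint egalitarian minting.

Speculation by one large trader against a passive market was studied by Hart [3] and Jarrow [4]. Our public resembles the market makers of Bank and Kramkov [5], who trade at indifference prices, and the constant function market makers of Angeris and Chitra [6]. No round trip against such a counterparty is profitable, so our speculator's gains come entirely from steering the minting. Spiegelman, Keidar and Tennenholtz [7] study a related manipulation, in which miners are moved between cryptocurrencies by changing their rewards.

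We borrow two techniques. The eigenvector argument of Lemma 2 is standard in nonlinear Perron–Frobenius theory [8]. Building a utility from finitely many prices and bundles goes back to Afriat [9], and in the smooth case to Chiappori and Rochet [10].

## 2 A Currency Network with a Speculator

There are $n\ge2$ agents, each a member of all $k$ communities, and coins are divisible. We write $\mathbf 1$ for the all-ones vector, $\mathbf e_i$ for the $i$th unit vector, and $|z|$ for the sum of the coordinates of $z\ge0$.

The *supply* vector $S\in\mathbb R^k_{>0}$ lists the number of coins of each currency. As in [1], preferences are over *diluted portfolios*, which list the fraction of each currency that an agent holds.

If the speculator holds $y$, then each member of the public holds $(\mathbf 1-y)/(n-1)$. A member of the public ranks a portfolio $z$ by $U((n-1)z)$. This scaling keeps the public's aggregate demand fixed as $n$ varies, and it has no effect for homothetic preferences. It is convenient to describe the public by what the speculator's holdings cost it:
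$$F(y):=U(\mathbf 1)-U(\mathbf 1-y).$$

**Definition 1 (Admissible Preferences).** Let $Y=[0,h]^k$, where $\frac12\le h\le1$, be the set of portfolios open to the speculator. The function $F$ is *admissible* if on $Y$ it is continuously differentiable, has positive partial derivatives, and is strictly quasiconvex.

That is, the public's preferences are smooth, monotone and strictly convex. The choice $h=1$ leaves the speculator unrestricted. Allowing $h<1$ accommodates utilities, such as Cobb–Douglas, that are singular on the boundary.

With preference-based rates [1], a coin of currency $i$ has value $\partial_iF(y)/S_i$, and exchange rates are ratios of these values. The speculator's *fractional equity*, its share of the value of all coins, is
$$\mathrm{Eq}(y)=\frac{\nabla F(y)\cdot y}{\nabla F(y)\cdot\mathbf 1}.$$

**Definition 2 (History).** A *history* is a sequence $(S_t,y_t)_{t\ge0}$, with arbitrary $S_0>0$ and $y_0\in Y$, in which each step has two phases.

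1. *Minting.* All agents, including the speculator, mint one coin of the same currency $i=i_t$, which maximizes $\partial_iF(y_t)/S_{t,i}$. Thus $S_{t+1}=S_t+n\mathbf e_i$, and the speculator's portfolio becomes
$$y'_t=y_t+\frac{1-ny_{t,i}}{S_{t,i}+n}\,\mathbf e_i.$$
2. *Trade.* The speculator moves to some $y_{t+1}\in Y$ with $F(y_{t+1})\le F(y_t')$.

The trade is *competitive* if $\nabla F(y_{t+1})\cdot(y_{t+1}-y_t')=0$.

That is, no trade harms the public. In a competitive trade the speculator only posts prices, and the public buys what it likes best at those prices.

**Observation 1 (Supporting Prices).** *If $y\ne z$ are in $Y$ and $F(z)\le F(y)$, then $\nabla F(y)\cdot z<\nabla F(y)\cdot y$.*

*Proof.* The midpoint of $y$ and $z$ has value below $F(y)$ and has a coordinate below $h$. Raise that coordinate slightly, obtaining $z'\in Y$ with $F(z')<F(y)$. Quasiconvexity gives $\nabla F(y)\cdot(z'-y)\le0$. As the gradient is positive, the inequality is strict at the midpoint, and hence at $z$. ∎

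In particular, $F(y)>F(\theta\mathbf 1)$ implies $\mathrm{Eq}(y)>\theta$.

A history is *just* [1] if, at every time, each agent's balance minus its accumulated net receipts from trade is worth $1/n$ of the value of all coins.

**Observation 2 (Justice).** *Every history with $y_0=\mathbf 1/n$ is just.*

*Proof.* An agent's balance minus its net receipts is its initial balance plus the coins it has minted. This is $S_t/n$ for every agent. ∎

### 2.1 The Cost of One Step

Multiplying $F$ by a positive constant changes nothing. Until the end of Section 3 we therefore assume $1\le\partial_jF\le M$ on $Y$, and we set $B=2kM^2$. Note that then $\mathrm{Eq}(y)\le|y|\le F(y)$.

**Lemma 1.** *For all $t$ beyond a bound depending only on $S_0$, $n$ and $k$, we have $\min_jS_{t,j}\ge nt/(2kM)$, $|S_t|+n\le2nt$, and*
$$F(y_{t+1})\le F(y_t)+\frac{B}{nt}-\frac{y_{t,i_t}}{2t}.\tag{1}$$

*Proof.* Currency $i$ is minted only when $S_i\le M\min_jS_j$. Hence
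$$nt/k\le\max_iS_{t,i}\le\max\{|S_0|,\ M\min_jS_{t,j}+n\},$$
which gives the first claim. The second follows from $|S_t|=|S_0|+nt$. By the mean value theorem, minting currency $i$ changes $F$ by at most $(M-ny_{t,i})/(S_{t,i}+n)$. Trade does not raise $F$, so (1) follows. ∎

That is, the speculator earns its basic income, and is taxed in proportion to its holding of the currency being minted.

## 3 Shelters

To avoid the tax, the speculator needs, for each currency, a portfolio that contains none of it and yet causes it to be minted. It must also be able to move between these portfolios.

**Definition 3 (Shelter).** A *shelter* consists of portfolios $y^1,\dots,y^k\in Y$ and a vector $s>0$ such that:

- $F(y^1)=\dots=F(y^k)>0$;
- $y^i_i=0$ for every $i$;
- $\partial_iF(y^i)/s_i\ge\partial_jF(y^i)/s_j$ for all $i,j$.

Its *value* is $\min_i\mathrm{Eq}(y^i)$. We write $\mathrm{val}(F)$ for the supremum of the values of all shelters, and set $\mathrm{val}(F)=0$ if there are none.

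A shelter refers to a single supply vector $s$, whereas a speculator may drive the supplies through arbitrary cycles. We show that in a large population such cycles do not help.

**Theorem 1.** *Let $F$ be admissible.*

*(a) For every shelter and every $n$, there is a history in which $\mathrm{Eq}(y_t)$ is at least the shelter's value at all times.*

*(b) For every $\varepsilon>0$ there is $n_0$ such that every history with $n\ge n_0$ satisfies $\liminf_t\mathrm{Eq}(y_t)\le\mathrm{val}(F)+\varepsilon$.*

*(c) If $F$ has no shelter, then for every $\varepsilon>0$ there is $n_0$ such that every history with $n\ge n_0$ satisfies $\limsup_t\mathrm{Eq}(y_t)\le\varepsilon$.*

The idea behind (b) and (c) is to find weights $w$ such that the speculator pays tax whenever $\max_jS_j/w_j$ increases. This maximum must increase in a constant fraction of all steps.

In the next two lemmas, $K\subseteq Y\setminus\{0\}$ is a compact set such that no shelter has all its portfolios in $K$.

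**Lemma 2.** *For every $c>0$ there are $\delta>0$ and a vector $w$, with $|w|=1$ and $\min_jw_j\ge1/B$, such that the following holds for every $i$. If $y\in K$, $|F(y)-c|\le2\delta$ and $y_i\le\delta$, then*
$$\max_j\frac{\partial_jF(y)}{w_j}>(1+\delta)\frac{\partial_iF(y)}{w_i}.$$

*Proof.* Let $A_i=\{y\in K:F(y)=c,\ y_i=0\}$. For $w>0$ put
$$\phi_i(y,w)=\min_j\frac{w_j\,\partial_iF(y)}{\partial_jF(y)}.$$
Then $\phi_i(y,w)\le w_i$, with equality exactly when $i$ maximizes $\partial_jF(y)/w_j$. Define
$$\Phi_i(w)=\max\Big\{\frac{\min_jw_j}{2M},\ \max_{y\in A_i}\phi_i(y,w)\Big\},$$
omitting the second term if $A_i$ is empty.

The map $\Phi$ is continuous, and its coordinates lie between $\min_jw_j/(2M)$ and $M\min_jw_j$. Hence $w\mapsto\Phi(w)/|\Phi(w)|$ maps the compact convex set $\{w:|w|=1,\ \min_j w_j\ge1/B\}$ into itself. Brouwer's theorem gives $w$ in this set with $\Phi(w)=\lambda w$, and necessarily $\lambda\le1$.

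If $\lambda=1$, then every $A_i$ contains a point $y^i$ with $\phi_i(y^i,w)=w_i$. With $s=w$, these points form a shelter in $K$, which is excluded. So $\lambda<1$, and $i$ does not maximize $\partial_jF(y)/w_j$ at any $y\in A_i$.

If the conclusion failed for a sequence $\delta\to0$, then by compactness some $A_i$ would contain a point at which $i$ is a maximizer. Thus some $\delta>0$ works. ∎

**Lemma 3.** *Let $L=\lceil3B\rceil$. There are $\gamma>0$ and $n_0$ such that, in every history with $n\ge n_0$ and for all sufficiently large $T$,*
$$y_t\in K\text{ for all }T\le t\le LT\quad\Longrightarrow\quad F(y_{LT})\le F(y_T)-\gamma.$$

*Proof.* Cover $F(K)$ by finitely many intervals $(c-\delta,c+\delta)$ from Lemma 2. Let $\delta_0$ be the least of the $\delta$'s used, and let $\gamma=\delta_0/(4L)$. Over the window $[T,LT]$, the terms $B/(nt)$ in (1) sum to at most $\rho:=BL/n$. Take $n_0$ so large that $\rho\le\gamma$.

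Suppose that the history stays in $K$ during the window. Choose an interval containing $F(y_T)$, with its $c$, $\delta$ and $w$. Then $F(y_t)\le c+2\delta$ throughout the window. If $F(y_t)<c-2\delta$ at some time in the window, then $F(y_{LT})\le F(y_T)-\delta+\rho$ and we are done. So assume $|F(y_t)-c|\le2\delta$ throughout.

Let $N_t=\max_jS_{t,j}/w_j$. We have $N_T\le B|S_T|\le2BnT$ and $N_{LT}\ge|S_{LT}|\ge3BnT$. One step raises $N_t$ by at most $Bn$, so at least $T$ steps of the window raise it.

Consider such a step, and let $i=i_t$. Then $S_{t,j}/w_j<(S_{t,i}+n)/w_i$ for every $j$. As $i$ is a most valued coin,
$$\frac{\partial_jF(y_t)}{w_j}=\frac{\partial_jF(y_t)}{S_{t,j}}\cdot\frac{S_{t,j}}{w_j}<\Big(1+\frac n{S_{t,i}}\Big)\frac{\partial_iF(y_t)}{w_i}.$$
For large $T$, Lemma 1 gives $n/S_{t,i}\le\delta_0$, so Lemma 2 forces $y_{t,i}>\delta$. Summing (1) yields
$$F(y_{LT})\le F(y_T)+\rho-T\cdot\frac{\delta}{2LT}\le F(y_T)-\gamma.\qquad∎$$

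*Proof of Theorem 1.* (a) At time $t$, let $i$ minimize $S_{t,j}/s_j$, and let the speculator hold $y^i$. By the third property of a shelter, $i$ is a most valued coin, and we take $i_t=i$. Since $y^i_i=0$, minting raises $F$. The public therefore accepts a move to whichever portfolio of the shelter is needed next.

(b) Apply Lemma 3 to $K=\{y\in Y:\mathrm{Eq}(y)\ge\mathrm{val}(F)+\varepsilon\}$. A history that eventually stays in $K$ would have $F(y_{L^mT})\to-\infty$ as $m\to\infty$, which is impossible.

(c) Apply Lemma 3 to $K=\{y\in Y:F(y)\ge\varepsilon/2\}$, and take $n$ so large that also $\rho\le\varepsilon/4$. Each window $[L^mT,L^{m+1}T]$ either lowers $F$ by at least $\gamma$, or contains a time at which $F<\varepsilon/2$. In the second case it ends with $F\le\varepsilon/2+\rho$. Hence all sufficiently late windows begin with $F\le\varepsilon/2+\rho$, and within them $\mathrm{Eq}\le F\le\varepsilon$. ∎

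If the inequalities in Definition 3 are strict for $j\ne i$, then no ties arise in the history of part (a). All the shelters that we construct have this property.

### 3.1 Examples

**Example 1 (A ring of five currencies).** Take indices modulo 5, let $h=1$ and $\kappa>0$, and set
$$F(y)=\kappa|y|+\sum_i\big(5y_i^2+6y_iy_{i+1}\big).$$
The Hessian has eigenvalues $10+12\cos(2\pi m/5)>0$, so $F$ is admissible. Let $y^i=\mathbf e_{i-1}+\mathbf e_{i+1}$. The partial derivatives at $y^i$ are $\kappa+12$ at $i$, $\kappa+10$ at $i\pm1$, and $\kappa+6$ at $i\pm2$. With $s=\mathbf 1$, this is a shelter of value $(2\kappa+20)/(5\kappa+44)>2/5$.

Intuitively, neighbouring currencies are substitutes. A public deprived of both neighbours of $i$ values $i$ more than either of them, and mints it. In the resulting history the supply ratios tend to 1. For large $\kappa$, therefore, all exchange rates are eventually as close to 1:1 as we please, while one agent keeps over 40% of the value.

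**Example 2 (Separable preferences).** Let $F(y)=\sum_jf_j(y_j)$ with every $f_j$ strictly convex. This covers Cobb–Douglas and strictly convex CES preferences. Given $s$, let $i$ minimize $f_j'(0)/s_j$. Any nonzero $y$ with $y_i=0$ has some $y_j>0$, and then $f_j'(y_j)/s_j>f'_i(0)/s_i$. So there is no shelter, whatever the number of currencies.

## 4 How Many Currencies Does It Take?

For $k\ge4$, let $\beta_k\in(0,1)$ be the solution of
$$(k-2)\beta+\frac{2\beta}{1+\beta}=1.\tag{2}$$
Solving the quadratic gives $1-\beta_k=\theta_k$.

**Theorem 2.** *If $k\le3$, then no admissible $F$ has a shelter, so Theorem 1(c) applies. If $k\ge4$, then the supremum of $\mathrm{val}(F)$ over admissible $F$ is $\theta_k$.*

### 4.1 The Upper Bounds

Both bounds come from examining the portfolio with the fewest coins, and the coin that is cheapest when that portfolio is held.

*Proof of the upper bounds in Theorem 2.* Take a shelter and normalize $|s|=1$. For each $l$, define the speculator's coins $a^l$, the public's coins $x^l$, and the coin values $q^l$ by
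$$a^l_j=s_jy^l_j,\qquad x^l=s-a^l,\qquad q^l_j=\frac{\partial_jF(y^l)/s_j}{\partial_lF(y^l)/s_l}.$$
Then $0<q^l_j\le1$, $q_l^l=1$ and $a^l_l=0$. By Observation 1,
$$q^l\cdot a^m<q^l\cdot a^l\quad\text{whenever }a^m\ne a^l.\tag{3}$$

Choose $i$ minimizing $|a^i|$, write $q=q^i$, and choose $j$ minimizing $q_j$. The vectors $a^l$ are not all equal, since otherwise they would all be zero. So $q=\mathbf 1$ would contradict (3) and the choice of $i$. Hence $q_j<1$ and $j\ne i$. Moreover $a^j\ne a^i$, since equal portfolios have equal gradients, which would give $q_j=q^j_j=1$. Therefore
$$q\cdot a^j<q\cdot a^i\qquad\text{and}\qquad|a^i|\le|a^j|.\tag{4}$$

*The case $k\le3$.* Let $\mu$ be the coordinate of $q$ at the index other than $i$ and $j$, or let $\mu=1$ if there is no such index. The coordinates of $q$ are at most $\mu$ on the support of $a^i$, and at least $\mu$ on the support of $a^j$. Hence
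$$q\cdot a^i\le\mu|a^i|\le\mu|a^j|\le q\cdot a^j,$$
contradicting (4).

*The case $k\ge4$.* Let $g_l=|x^l|-s_l$ be the number of coins in $x^l$ outside currency $l$. By (4), $q\cdot x^j>q\cdot x^i$ and $|x^i|\ge|x^j|$. So
$$(1-q_j)g_i\ \ge\ (\mathbf 1-q)\cdot x^i\ >\ (\mathbf 1-q)\cdot x^j\ \ge\ (1-q_j)s_j,$$
and $g_i>s_j$. In turn,
$$q_js_j+g_j\ \ge\ q\cdot x^j\ >\ q\cdot x^i\ \ge\ s_i+q_jg_i\ >\ s_i+q_js_j,$$
and $g_j>s_i$.

Let the shelter have value $1-\beta$, so that $q^l\cdot x^l\le\beta\,q^l\cdot s$ for every $l$. Since $x^l\le s$,
$$\beta=\beta\,q^l\cdot s+\beta(\mathbf 1-q^l)\cdot s\ \ge\ \big(q^l+\beta(\mathbf 1-q^l)\big)\cdot x^l\ \ge\ s_l+\beta g_l.$$
Thus $s_l\le\beta$ for every $l$. Adding the inequalities for $l=i$ and $l=j$ gives $(1+\beta)(s_i+s_j)<2\beta$. Consequently
$$1=|s|<(k-2)\beta+\frac{2\beta}{1+\beta}.$$
The right side increases with $\beta$, so $\beta>\beta_k$. ∎

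### 4.2 The Construction

We first choose prices and portfolios for which the inequalities above are nearly tight, and then fit a utility to them.

**Lemma 4.** *Let $k\ge4$ and $0<\theta<\theta_k$. There are $s>0$ with $|s|=1$, positive vectors $p^1,\dots,p^k$, and $y^1,\dots,y^k\in[0,1)^k$ such that for all $i\ne j$,*
$$y^i_i=0,\qquad p^i\cdot y^j<p^i\cdot y^i=1,\qquad\frac{p^i_i}{s_i}>\frac{p^i_j}{s_j},\qquad\theta|p^i|<1.$$

*Proof.* Put $\beta=\beta_k$ and $\sigma=\beta/(1+\beta)$, so that $\sigma<\beta<2\sigma$. Let $s=(\sigma,\sigma,\beta,\dots,\beta)$. By (2), $|s|=1$.

Take a small $\eta>0$ and distinct numbers $\alpha_3,\dots,\alpha_k\in[1,1+\eta]$. With $l$ ranging over $3,\dots,k$, define
$$\begin{aligned}
x^1&=\sigma(\mathbf e_1+\mathbf e_2)+\eta\mathbf e_3,&q^1&=\mathbf 1-(1-\eta)\mathbf e_2-\eta\mathbf e_3,\\
x^2&=\sigma(\mathbf e_1+\mathbf e_2)+\eta\mathbf e_4,&q^2&=\mathbf 1-(1-\eta)\mathbf e_1-\eta\mathbf e_4,\\
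x^l&=\beta\mathbf e_l+\eta(\alpha_l\mathbf e_1+\alpha_l^{-1}\mathbf e_2),\quad&q^l&=\big((1-\eta)\alpha_l^{-1},\,(1-\eta)\alpha_l,\,1,\dots,1\big).
\end{aligned}$$
For every $i$ we have $0\le x^i\le s$, $x^i_i=s_i$, and $0<q^i_j\le q^i_i=1$.

We claim that $q^i\cdot(x^j-x^i)>0$ for all $i\ne j$. There are four cases.

- If $\{i,j\}=\{1,2\}$, it equals $\eta^2$.
- If $i,j\ge3$, it equals $\eta(1-\eta)(\alpha_i/\alpha_j+\alpha_j/\alpha_i-2)>0$.
- If $i\le2<j$, it tends to $\beta-\sigma>0$ as $\eta\to0$.
- If $j\le2<i$, it tends to $2\sigma-\beta>0$ as $\eta\to0$.

As $\eta\to0$, the ratio $(q^i\cdot x^i)/(q^i\cdot s)$ tends to $\sigma/(1-\sigma)=\beta$ for $i\le2$, and to $\beta$ for $i\ge3$. Fix $\eta$ so small that the claim holds and all these ratios are below $1-\theta$. Then lower every $q^i_j$ with $j\ne i$ slightly, preserving these strict inequalities.

Finally, set $y^i_j=\zeta(1-x^i_j/s_j)$ with $\zeta<1$. Let $p^i$ be the multiple of $(q^i_js_j)_j$ with $p^i\cdot y^i=1$. The first three properties follow. Also
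$$\frac1{|p^i|}=\zeta\Big(1-\frac{q^i\cdot x^i}{q^i\cdot s}\Big),$$
which exceeds $\theta$ when $\zeta$ is close to 1. ∎

*Proof of the lower bound in Theorem 2.* Take the data of Lemma 4 and a large even integer $r$. Define
$$F(y)=\tfrac14\,s\cdot y+\sum_i(p^i\cdot y)^r+\sum_jy_j^r.\tag{5}$$
This polynomial is strictly convex, has $F(0)=0$, and has a positive gradient on $\mathbb R^k_{\ge0}$. So it is admissible with $h=1$. For large $r$ it has three further properties:

- **(P1)** If $y\ge0$ and $F(y)<1$, then $y\in[0,1)^k$.
- **(P2)** $F(\theta\mathbf 1)<1/2$.
- **(P3)** $\partial_iF(\lambda y^i)/s_i>\partial_jF(\lambda y^i)/s_j$ for all $\lambda>0$ and $j\ne i$.

Property (P1) holds because $F(y)\ge y_j^r$. Property (P2) holds because $\theta<1$ and $\theta|p^i|<1$. For (P3), note that
$$\nabla F(\lambda y^i)=\tfrac14s+r\lambda^{r-1}\Big(p^i+\sum_{l\ne i}(p^l\cdot y^i)^{r-1}p^l+\sum_j(y^i_j)^{r-1}\mathbf e_j\Big).$$
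The term $s/4$ contributes equally to both sides of (P3). The vector in parentheses does not depend on $\lambda$ and tends to $p^i$ as $r\to\infty$. So (P3) follows from $p^i_i/s_i>p^i_j/s_j$.

Choose $\lambda_i>0$ with $F(\lambda_iy^i)=1/2$. By (P1) and (P3), the portfolios $\lambda_iy^i$ form a shelter. By (P2) and Observation 1, its value exceeds $\theta$. ∎

**Remark 1 (Homothetic preferences).** The supremum is unchanged if $U$ is required to be homothetic. Let $z^i=\mathbf 1-y^i$, $\pi^i=p^i/(p^i\cdot z^i)$ and $A>1/\min_{i,j}z^i_j$. Take $h<1$ close to 1 and
$$U(x)=-\sum_i(\pi^i\cdot x)^{-r}-\sum_j(Ax_j)^{-r}.$$
Near $z^i$, all terms except $(\pi^i\cdot x)^{-r}$ are exponentially small in $r$, together with their gradients. So $U(\mathbf 1-\lambda_iy^i)=-1$ for some $\lambda_i\to1$, and the direction of the gradient there tends to that of $p^i$. For large $r$ we again obtain a shelter of value above $\theta$.

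## 5 Plutocracy via Competitive Trade

The speculator of Theorem 1(a) inherits its wealth and makes large take-it-or-leave-it offers. For the preferences (5) it needs neither advantage.

**Theorem 3.** *Let $k\ge4$ and $0<\theta<\theta_k$, and let $F$ be the polynomial (5). For every $n\ge2$ and every initial state, the speculator has a strategy of competitive trades under which $\mathrm{Eq}(y_t)>\theta$ for all sufficiently large $t$. This holds however $i_t$ is chosen among tied coins. If all agents start with equal holdings, then the history is just.*

By (P3) there is a shelter at every level of wealth that we need, so the speculator can save its basic income free of tax. It changes portfolios slowly, which makes its trading costs negligible.

*Proof.* Implied constants may depend on $F$, $n$ and the initial state.

*The cost of a trade.* Call $y/|y|$ the *direction* of $y$. Suppose $0<F(y')<1$, let $d'$ be the direction of $y'$, and let $d\ge0$ satisfy $|d|=1$. The function
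$$\lambda\mapsto\nabla F(\lambda d)\cdot(\lambda d-y')$$
is negative at 0. By convexity it is at least $F(\lambda d)-F(y')$, which is positive for large $\lambda$. So it has a root $\lambda>0$, and $y=\lambda d$ satisfies $F(y)\le F(y')$. By (P1), the move from $y'$ to $y$ is a feasible competitive trade.

With $p=\nabla F(y)$ we have $\lambda/|y'|=(p\cdot d')/(p\cdot d)$, so $\|y-y'\|=O(\|d-d'\|)$. The linear term in the Taylor expansion of $F(y')$ around $y$ vanishes. Hence
$$0\le F(y')-F(y)=O(\|d-d'\|^2).\tag{6}$$

*The strategy.* Block $m$ consists of the steps $m^4\le t<(m+1)^4$. The speculator does not trade before some late block $m_0$. (Not trading counts as a competitive trade.) From then on it acts as follows.

- If a block begins with $F>1/2$, it is *idle*, and the speculator does not trade.
- Otherwise the block is *active*. The speculator picks $i$ minimizing $S_j/s_j$ at the start of the block. In the first $m^2$ steps it moves its direction to that of $y^i$, in equal increments. In each remaining step it restores that direction.

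*The analysis.* Let $c_0=\frac14\min\{F(\mathbf 1/n),\frac12\}$. By Lemma 1 every supply is $\Theta(t)$, so without trade $y_t\to\mathbf 1/n$. For large $m_0$, therefore, block $m_0$ begins with $F\ge2c_0$. We show by induction that all later blocks do too.

A minting in block $m$ changes $y$, and hence $F$, by $O(m^{-4})$. An idle block thus changes $F$ by $O(1/m)$, and ends with $F\ge1/4\ge2c_0$.

Consider an active block. As long as $c_0\le F\le3/4$, a minting also changes the direction by only $O(m^{-4})$. By (6), every step then changes $F$ by $O(m^{-4})$. The block has $O(m^3)$ steps, so for large $m_0$ the bounds $c_0\le F\le3/4$ persist throughout it. The first $m^2$ steps cost $O(m^{-2})$ in total.

At least $3m^3$ steps remain. In these, $y_t$ lies on the compact segment of the ray through $y^i$ on which $c_0\le F\le3/4$. There (P3) holds with a uniform margin. Also, $S_{t,i}/s_i\le(1+O(1/m))\,S_{t,j}/s_j$ for every $j$. So for large $m_0$, currency $i$ is the unique most valued coin.

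Minting it raises the speculator's holding of it from 0 to $1/(S_{t,i}+n)$, which raises $F$ by $\Omega(m^{-4})$. By (6), restoring the direction costs only $O(m^{-8})$. Altogether, an active block raises $F$ by $\Omega(1/m)$. This completes the induction.

As $\sum1/m$ diverges, infinitely many blocks are idle. From an idle block $m$ onwards, $F$ never falls below $1/2-O(1/m)$. Hence $\liminf_tF(y_t)\ge1/2>F(\theta\mathbf 1)$, and Observations 1 and 2 finish the proof. ∎

**Remark 2 (Time).** Acquiring a fortune is slow. In the normalization of Section 2.1, the $\ell$th minting of a given currency raises $F$ by at most $M/(\ell n)$. So $\mathrm{Eq}(y_t)\le F(y_0)+kM(1+\ln t)/n$, and reaching a constant share from an equal start takes time exponential in $n$. An inherited fortune can be sheltered from the first step.

## 6 A Diverse Public

We now let members of the public have different preferences and portfolios. As before, everyone mints the same most valued coin, and no trade lowers the utility of a member of the public.

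We first show that the threshold in Theorem 2 does depend on the public being uniform.

**Proposition 1.** *Let $k=2$ and let $n\ge3$ be odd. There are two smooth, strictly convex preferences, each held by half of the public, and a history in which the speculator always holds more than a fifth of each currency. At every minting, all members of the public have the same marginal rate of substitution, which sets the exchange rate.*

*Proof.* Measure holdings of currency $j$ in units of $S_j/n$. The two utilities are $z_2+f(z_1)$ and $z_1+f(z_2)$. Here $f$ is smooth, increasing and strictly concave, with $f'(1.25)=3$ and $f'(1.26)=1/3$. Call the argument of $f$ the agent's *reserve*.

Steps come in pairs, each beginning with $S=(n\tau,n\tau)$. Before each minting, the speculator adjusts every agent's reserve, leaving its utility unchanged.

- Before the first minting, the reserves of the two types are set to 1.25 and 1.26. Both marginal rates of substitution equal 3, so currency 1 is minted.
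- Before the second, they are set to 1.26 and 1.25. Both rates equal $1/3$, so currency 2 is minted.

Let $v$ be an agent's utility minus $f(1.26)$. This is its holding of the non-reserve currency when its reserve is 1.26. Minting changes a holding $z$ of the minted currency by $(1-z)/(\tau+1)$. Each agent has reserve 1.25 when its reserve currency is minted, and 1.26 when the other is. So a pair of steps changes $v$ by
$$\frac{3(1-1.25)+(1-v)}{\tau+1}+O(\tau^{-2})=\frac{1/4-v}{\tau+1}+O(\tau^{-2}).$$
Starting from $v=1/4$ and a large $\tau$, we get $|v-1/4|\le0.01$ forever.

Since $0<f(1.26)-f(1.25)<0.03$, all holdings are positive, and two agents of different types together hold at most $1.26+0.26+0.03=1.55$ units of each currency. The public therefore holds less than $0.775$ of each currency. So all the trades are feasible, and the speculator holds the rest. ∎

On the other hand, some agents are safe whatever the others' preferences. Let $u$ be a utility on $\mathbb R^k_{\ge0}$ that is continuous, monotone, concave and homogeneous of degree one. Suppose that its unit cost $E(p)=\min\{p\cdot z:u(z)\ge1\}$ is positive and continuously differentiable for $p>0$. The demand at unit income is then $\nabla\log E$. The utility has the *gross substitutes* property if $\partial_i\log E(p)$ is nondecreasing in $p_j$ for all $j\ne i$.

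**Proposition 2.** *Let $k$ and the sequence of positive coin values be arbitrary. Consider an agent whose utility $u$ is as above and has the gross substitutes property. Suppose that right after each minting it buys its best affordable portfolio at the coin values that determined that minting, and that no other trade lowers its utility. Then its portfolios $z_t$ satisfy*
$$u(z_t)\ge u\Big(\frac{t}{|S_0|+nt}\,\mathbf 1\Big)\quad\text{for all }t.$$

That is, in the limit it is at least as well off as with an equal share of every currency.

*Proof.* Let $R_t=u(z_t)E(S_t)$. Consider a step in which currency $i$ is minted, and scale the coin values $q$ so that $q\le\mathbf 1$ and $q_i=1$. Write $q\circ S$ for the coordinatewise product, and let
$$\Gamma(S)=E(S)/E(q\circ S)\ge1.$$
By gross substitutes,
$$\partial_i\log\Gamma(S)=(\partial_i\log E)(S)-(\partial_i\log E)(q\circ S)\ge0,$$
so $\Gamma(S_{t+1})\ge\Gamma(S_t)$.

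Before minting, the agent's coins are worth at least $u(z_t)E(q\circ S_t)=R_t/\Gamma(S_t)$. Its new coin adds 1, and a unit of utility then costs $E(q\circ S_{t+1})$. Hence
$$R_{t+1}\ge\Gamma(S_{t+1})\big(R_t/\Gamma(S_t)+1\big)\ge R_t+1.$$
Thus $R_t\ge t$. The claim follows from $u(\mathbf 1)E(S_t)\le|S_t|=|S_0|+nt$. ∎

## 7 Outlook

We have seen that an equal right to mint does not, by itself, dilute wealth in a currency network. Against a large uniform public with smooth, strictly convex preferences, myopic minting dilutes every fortune if there are at most three currencies. With four or more, suitable preferences let one agent own most of a just network forever.

Several questions remain. Our bound $n_0$ depends on the preferences, and we give no rate at which the speculator's share vanishes for $k\le3$. We do not know the largest sustainable share against a diverse public. Nor have we treated partially overlapping communities or competing speculators.

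### 7.1 Other Regimes

Shelters disappear if every agent splits its new coin among the currencies in proportion to their supplies. Minting then multiplies $y-\mathbf 1/n$ by $|S_t|/|S_{t+1}|$. For convex $F$ and any $k$, this gives
$$F(y_t)-F(\mathbf 1/n)\le\frac{|S_0|}{|S_t|}\big(F(y_0)-F(\mathbf 1/n)\big).$$
However, this regime freezes the supply ratios, and so gives up the mechanism that drives exchange rates to 1:1. It would be valuable to find a regime that secures both parity and dilution, for diverse preferences and in the presence of speculators.

## References

[1] G. Shahaf, E. Shapiro and N. Talmon. Egalitarian and just digital currency networks. arXiv:2005.14631, 2020.

[2] H. Zhang, C. Basescu and B. Ford. Economic principles of PoPCoin, a democratic time-based cryptocurrency. arXiv:2011.01712, 2020.

[3] O. D. Hart. On the profitability of speculation. *Quarterly Journal of Economics* 91, 1977.

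[4] R. A. Jarrow. Market manipulation, bubbles, corners, and short squeezes. *Journal of Financial and Quantitative Analysis* 27, 1992.

[5] P. Bank and D. Kramkov. A model for a large investor trading at market indifference prices. I: Single-period case. arXiv:1110.3224, 2011.

[6] G. Angeris and T. Chitra. Improved price oracles: Constant function market makers. arXiv:2003.10001, 2020.

[7] A. Spiegelman, I. Keidar and M. Tennenholtz. Game of coins. arXiv:1805.08979, 2018.

[8] R. M. Solow and P. A. Samuelson. Balanced growth under constant returns to scale. *Econometrica* 21, 1953.

[9] S. N. Afriat. The construction of utility functions from expenditure data. *International Economic Review* 8, 1967.

[10] P.-A. Chiappori and J.-C. Rochet. Revealed preferences and differentiable demand. *Econometrica* 55, 1987.
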